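\documentclass[journal,onecolumn,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HE}{\mathcal{H}_E}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Gd}{\Gamma_{\mathrm{dec}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Decoder Sensitivity without Coverings:\\
A Direct Proof of the Metric-Volume Bound for Field Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper gives a simpler proof of Migliore's metric-volume bound,
according to which a decoder that accurately reconstructs a large
manifold of fields from a few latent coordinates must be sensitive to
errors on those coordinates. The known proof estimates a covering number
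from above and from below. We instead move a single ball over the
decoded fields and integrate the volume of the manifold that it
contains. One application of Fubini's theorem gives the bound for every
latent dimension, uniformly in electrical size, with the original
constant for one coordinate and twice that constant for two or more.
When the latent dimension equals the dimension of the manifold, the same
integral gives the best possible constant at fine accuracy. We also
derive Migliore's bound for arcs from an integration by parts, in a
stronger form that is exact to first order in the reconstruction error.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{parametric Electromagnetic Information Theory}, the fields
produced by a source with a few controls form a $d$-dimensional manifold
$\E$, whose volume grows with the electrical size of the source. The main
theorem of Migliore \cite[Prop.~1 and Cor.~1]{migliore} turns this
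growth into a limit on learned representations: a decoder that
reconstructs every field within $\eps$ from $L$ coordinates has a
normalized sensitivity at least of the order of
$\eps^{(L-d)/L}[\Vol_d(\E)]^{1/L}$.

In \cite{migliore}, the theorem is proved by the covering method of
non-linear approximation \cite{cohen,petrova}, which has three
ingredients. The first is an estimate of the number of balls that cover
a bounded set of $\R^L$, usually obtained by selecting a maximal
separated set and comparing volumes. The second is the transport of this
covering to $\E$ by the decoder. The third is the mass distribution
principle \cite{falconer}, which bounds the size of any covering of $\E$
from below. The argument is not long, but it converts a volume into a
count only to convert the count back into a volume.

Our contribution is to compare the two volumes directly. The three
ingredients are replaced by one integral, and no covering, packing, or
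grid is constructed. The averaging device is classical: in coding theory
it is the Elias--Bassalygo argument \cite{bassalygo}. Volumes of small
balls also take the place of packings in the continuum Fano inequality
of Duchi and Wainwright \cite{duchi}, proved without discretization by
Braun and Pokutta \cite{braun}, and in the rate--distortion bounds of
Riegler, Koliander, and B\"olcskei \cite{riegler}. None of these results
is used below. We know of no earlier use of the device for the
metric-volume bound.

The paper is organized in two parts. In the first,
Section~\ref{sec:setting} fixes the setting, and
Section~\ref{sec:limits} states the theorem, its best constant, and the
bound for arcs. The second consists of the proofs. The main proof is
complete in Appendix~\ref{app:main};
Appendices~\ref{app:regularity}--\ref{app:arc} treat the other forms of
the hypothesis and the two refinements.

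\section{Field Families and Their Representations}
\label{sec:setting}

\subsection{Accuracy and Decoder Sensitivity}

We use the setting of \cite{migliore}. The field space $\HE$ is a
Hilbert space, $\langle\cdot,\cdot\rangle$ is the real part of its inner
product, and $B(x,\rho)$ is the open ball of center $x$ and radius
$\rho$. A \emph{field manifold} is a compact embedded $C^1$ submanifold
$\E\subset\HE$ of dimension $d\ge1$, possibly with boundary. Its
Riemannian volume is denoted by $\Vol_d$, and the volume of the unit
ball of $\R^n$ by $V_n$.

An \emph{admissible pair} with $L$ latent coordinates consists of a
continuous encoder $\Psi:\E\to\R^L$ and a Lipschitz decoder
$\Phi:\R^L\to\HE$. It has \emph{accuracy} $\eps$ if
$\|f-\Phi(\Psi(f))\|\le\eps$ for all $f\in\E$. Its \emph{normalized
sensitivity} is
\begin{equation}
\Gd\coloneqq\operatorname{Lip}(\Phi)\,\operatorname{diam}\Psi(\E),
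\label{eq:sensitivity}
\end{equation}
which does not depend on the unit of length in latent space.

\subsection{Bends, Folds, and Electrical Size}

The only property of $\E$ needed for the main bound is that a small ball
holds little of its volume: for some $K\ge1$ and $\rho_0>0$,
\begin{equation}
\Vol_d\bigl(\E\cap B(x,\rho)\bigr)\le K\,V_d\,\rho^d,
\qquad x\in\E,\quad 0<\rho\le\rho_0 .
\label{eq:regularity}
\end{equation}
Every field manifold has this property (Appendix~\ref{app:main}).

For a family $\E_s$ indexed by the electrical size $s$, the exclusion of
ever tighter bends and ever closer folds is made precise in
\cite[Sec.~IV-A]{migliore} by requiring $K$ and $\rho_0$ to be
independent of $s$. The proof in \cite[App.~B]{migliore} also assumes
$\Vol_d(\E_s)\ge V_{\min}>0$. We call a family with these two properties
\emph{uniformly regular}. The hypothesis appears in \cite{migliore} in
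two further forms, as an entropy estimate and, for curves, as a bound on
curvature and self-approach. Both are covered in
Appendix~\ref{app:regularity}.

\section{Limits on the Decoder Sensitivity}
\label{sec:limits}

\subsection{The Metric-Volume Lower Bound}

The following statement contains Proposition~1 and Corollary~1 of
\cite{migliore}, with an explicit range of accuracies.

\begin{proposition}[Metric-volume bound]
\label{prop:main}
Let $\E$ be a field manifold, let $K$ and $\rho_0$ be as in
\eqref{eq:regularity}, and let $L\ge1$. Set
\begin{equation}
c_1(L)\coloneqq\frac12\bigl(4^dKV_d\bigr)^{-1/L},
\qquad
\eps_0\coloneqq\frac14\min\biggl\{\rho_0,\
\Bigl[\frac{\Vol_d(\E)}{2^LKV_d}\Bigr]^{1/d}\biggr\}.
\label{eq:constants}
\end{equation}
Every admissible pair with $L$ latent coordinates and accuracy
$0<\eps\le\eps_0$ satisfies
\begin{equation}
\Gd\ \ge\ c_1(L)\,\eps^{(L-d)/L}\,\bigl[\Vol_d(\E)\bigr]^{1/L}.
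\label{eq:main}
\end{equation}
In particular, $\Gd\ge c_1(d)[\Vol_d(\E)]^{1/d}$ for $L=d$. For a
uniformly regular family, $c_1(L)$ is independent of electrical size,
and $\eps_0$ has a positive lower bound independent of electrical size.
\end{proposition}

The reason for the bound can be seen by decoding a latent point drawn at
random from a ball around the latent image. Any given field lies within
$2\eps$ of the output with probability at least
$[\eps/(\Gd+\eps)]^L$, since it suffices that the random point fall near
its code. Yet no single output is that close to more than a volume
$KV_d(4\eps)^d$ of fields. Hence
\begin{equation}
\Bigl(\frac{\eps}{\Gd+\eps}\Bigr)^{L}\,\Vol_d(\E)\ \le\ KV_d\,(4\eps)^d,
\qquad 0<\eps\le\rho_0/4,
\label{eq:core}
\end{equation}
and solving for $\Gd$ gives \eqref{eq:main} (proof in
Appendix~\ref{app:main}).

Under the same condition \eqref{eq:regularity}, the constant of
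\cite{migliore} is $\frac12(c_L4^dKV_d)^{-1/L}$, where the covering
constant $c_L$ is $1$ for $L=1$ and $2^L$ otherwise. The constant in
\eqref{eq:constants} is thus the same for $L=1$ and twice as large for
$L\ge2$, and the range of accuracies is at least as wide.

\subsection{The Best Constant at Fine Accuracy}

For $L=d$, the best constant as $\eps\to0$ is found in \cite{migliore}
only for arcs. The integral behind \eqref{eq:core}, taken with a ball
much larger than $\eps$, gives it in every dimension (proof in
Appendix~\ref{app:best}).

\begin{corollary}[Best constant]
\label{cor:best}
Let $\E$ be a field manifold and $c<2V_d^{-1/d}$. For all sufficiently
small $\eps$, depending on $\E$ and $c$, every admissible pair with $L=d$
and accuracy $\eps$ satisfies $\Gd\ge c\,[\Vol_d(\E)]^{1/d}$. For a flat
$d$-dimensional disk, this fails for every $c>2V_d^{-1/d}$.
\end{corollary}

The limiting constant is $1$ for curves and $2/\sqrt\pi$ for surfaces.
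It does not involve $K$: bends and folds affect only how fine the
accuracy must be before this bound applies.

\subsection{A First-Order Exact Bound for Arcs}

Let $\E$ be a $C^2$ embedded arc with arclength parametrization
$\gamma:[0,\ell]\to\HE$ and total curvature
$\Omega\coloneqq\int_0^\ell\|\gamma''\|\dd t$. As in
\cite[Prop.~2]{migliore}, we assume that $\|\gamma''\|\le1/R$, that
$\E\cap B(x,\rho)$ is connected for $x\in\E$ and $\rho\le\rho_1$, and
that $\E$ has reach $\tau>0$, so that a point at distance less than
$\tau$ from $\E$ has a unique nearest point on it.

\begin{proposition}[Bound for arcs]
\label{prop:arc}
If $0<\eps<\tau$ and $2\eps\le\min(R/2,\rho_1)$, every admissible pair
with $L=1$ and accuracy $\eps$ satisfies
\begin{equation}
\Gd\ \ge\ \ell-(2+\Omega)\,\eps ,
\label{eq:arc}
\end{equation}
and consequently
\begin{equation}
\Gd\ \ge\ \Bigl(1-\frac{\eps}{\tau}\Bigr)
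\Bigl[\ell-2R\arcsin\frac{2\eps}{R}\Bigr].
\label{eq:arc-old}
\end{equation}
Exact reconstruction is possible with $\Gd=\ell$, and the infimum of
$\Gd$ at accuracy $\eps$ is $\ell-(2+\Omega)\eps+o(\eps)$ as $\eps\to0$.
\end{proposition}

Inequality \eqref{eq:arc-old} is the bound of \cite[Prop.~2]{migliore}.
The stronger form \eqref{eq:arc} shows what the tolerance allows a
decoder to save: a length $\eps$ at each end of the arc, and a length
$\eps$ for each radian through which it turns (proof in
Appendix~\ref{app:arc}).

\section{Conclusion}

This paper has derived the metric-volume bound from a single exchange of
the order of integration. The growth of the decoder sensitivity with
electrical size can therefore be established without metric entropy or
Lipschitz widths. Omitting the covering also removes the covering
constant, and the same integral gives the best constant for $L=d$. For
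$L\ne d$, we make no claim that the constant in \eqref{eq:main} is
optimal.

\appendices

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Step~2 is an averaging argument of the kind used in \cite{bassalygo},
and it replaces all the covering estimates of \cite{migliore}. The
normalization, the recentering of a ball on $\E$, and the final
absorption of $\eps$ are as in that paper.

\smallskip

\emph{Step 1: normalization.} We may assume that $\Phi$ is
$1$-Lipschitz and $\operatorname{diam}\Psi(\E)=\Gd$. Indeed, if $\Phi$
is not constant we rescale the latent space, and otherwise we take
$\Psi$ constant too.

\smallskip

\emph{Step 2: one integral.} Let $\mu(A)\coloneqq\Vol_d(\E\cap A)$. For
$r>0$, let $Z_r$ be the open $r$-neighborhood of $\Psi(\E)$ in $\R^L$.
If $f\in\E$ and $|z-\Psi(f)|<r$, then $z\in Z_r$ and
$\|f-\Phi(z)\|<\eps+r$. Each field thus lies in the moving ball
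$B(\Phi(z),\eps+r)$ for a set of $z\in Z_r$ of volume at least $V_Lr^L$.
Fubini's theorem, applied to the open subset
$\{(f,z):\|f-\Phi(z)\|<\eps+r\}$ of $\E\times Z_r$, gives
\begin{equation}
V_L\,r^L\,\mu(\E)\ \le\ \int_{Z_r}\mu\bigl(B(\Phi(z),\eps+r)\bigr)\dd z .
\label{eq:fubini}
\end{equation}

\smallskip

\emph{Step 3: the choice $r=\eps$.} The set $Z_\eps$ lies in a ball of
radius $\Gd+\eps$. Each ball in the integrand contains some $f\in\E$,
and hence lies in $B(f,4\eps)$. By \eqref{eq:regularity},
\[
V_L\,\eps^L\,\Vol_d(\E)\ \le\ V_L\,(\Gd+\eps)^L\,KV_d\,(4\eps)^d ,
\]
which is \eqref{eq:core}. Equivalently, $\Gd+\eps\ge2b$, where $b$ is the
right-hand side of \eqref{eq:main}. The condition $\eps\le\eps_0$ gives
$\eps\le b$, so that $\Gd\ge b$. Uniformity in electrical size is read
from \eqref{eq:constants}. \hfill$\square$

\smallskip

\emph{Existence of $K$ and $\rho_0$.} For completeness, we check the
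standard fact that every field manifold satisfies
\eqref{eq:regularity}. Fix $\lambda>1$. Around each point, $\E$ has a
$C^1$ parametrization whose differential at that point is an isometry.
On a small enough neighborhood, both this map and its inverse are
$\lambda$-Lipschitz. By compactness, there is $\rho_0>0$ such that every
subset of $\E$ of diameter at most $2\rho_0$ lies in one of these
neighborhoods. For any $p\in\HE$ and $\rho\le\rho_0$, the set
$\E\cap B(p,\rho)$ is then a $\lambda$-Lipschitz image of a subset of
$\R^d$ of diameter at most $2\lambda\rho$. Its volume is therefore at
most $\lambda^dV_d(2\lambda\rho)^d$, and we can take $K=(2\lambda^2)^d$.

\section{Other Forms of the Regularity Condition}
\label{app:regularity}

Both conditions below are taken from \cite{migliore}. We check that each
of them also gives \eqref{eq:main} uniformly in electrical size, when
its constants and $V_{\min}$ do not depend on $s$.

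\smallskip

\emph{Curvature and self-approach.} Let $\E$ be a $C^2$ curve with
curvature radius at least $R$, such that $\E\cap B(x,\rho)$ is connected
for $x\in\E$ and $\rho\le\rho_1$. For an arclength parametrization
$\gamma$ and any $p\in\HE$, the function
$h_p(t)\coloneqq\|\gamma(t)-p\|^2$ satisfies
\begin{equation}
h_p''=2+2\langle\gamma-p,\gamma''\rangle\ \ge\ 2-\frac{2\|\gamma-p\|}{R}.
\label{eq:convex}
\end{equation}
Take $p=x=\gamma(0)$ and $\rho\le\rho_0\coloneqq\min(\rho_1,R/2)$. On the
single piece of the curve inside $B(x,\rho)$ we have $h_x''\ge1$, while
$h_x(0)=h_x'(0)=0$. Hence $t^2/2\le h_x(t)<\rho^2$ on this piece, and
\eqref{eq:regularity} holds with $K=\sqrt2$. (The smaller value $\pi/3$
is obtained in \cite[Lemma~2]{migliore}; it is not needed here.)

\smallskip

\emph{Entropy.} Let $N_\eps(\E)$ be the least number of open balls of
radius $\eps$ that cover $\E$. Suppose only that
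$N_{2\eps}(\E)\ge2^{-C_0}\eps^{-d}\Vol_d(\E)$ for $0<\eps<\eps_{\max}$.
Inequality \eqref{eq:fubini} holds, with the same proof, for every
finite Borel measure $\mu$ on $\E$. Apply it, with $r=\eps$, to the
counting measure of a maximal set of fields at mutual distances at least
$4\eps$. The integrand is then at most one, and
$\mu(\E)\ge N_{4\eps}(\E)$ by maximality. For $\eps<\eps_{\max}/2$, this
gives \eqref{eq:core} with $2^{C_0+d}$ in place of $4^dKV_d$, and the
proof ends as in Step~3.

\section{Proof of Corollary~\ref{cor:best}}
\label{app:best}

The proof combines \eqref{eq:fubini} with the classical isodiametric
inequality: a measurable subset of $\R^d$ of diameter $D$ has volume at
most $V_d(D/2)^d$ \cite[Sec.~2.2]{evans}.

\smallskip

Fix $\lambda>1$, and let $\rho_0$ be as at the end of
Appendix~\ref{app:main}. The isodiametric inequality improves the
estimate given there to $\mu(B(p,\rho))\le V_d(\lambda^2\rho)^d$ for all
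$p\in\HE$ and $\rho\le\rho_0$. It also bounds the volume of $Z_r$, whose
diameter is at most $\Gd+2r$, by $V_d(\Gd/2+r)^d$. For
$\eps+r\le\rho_0$, inequality \eqref{eq:fubini} with $L=d$ therefore
gives
\[
\Gd\ \ge\ \frac{2r}{\lambda^2(\eps+r)}
\Bigl[\frac{\Vol_d(\E)}{V_d}\Bigr]^{1/d}-2r .
\]
Choosing first $\lambda$ close to one, then $r$ small, and finally
$\eps$ small compared with $r$ proves the bound. A flat disk of radius
$a$ is reconstructed exactly from its Cartesian coordinates, with
$\Gd=2a=2V_d^{-1/d}[\Vol_d(\E)]^{1/d}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:arc}}
\label{app:arc}

The integration by parts in~(iii) is the classical proof of Chakerian's
inequality between the length and the total curvature of a curve in a
ball \cite{chakerian,sullivan}. Related comparisons between the lengths
of two nearby curves are given in \cite{cohensteiner,fasy}. Here it
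replaces the two tools of \cite[App.~D]{migliore}, namely Federer's
Lipschitz estimate for the nearest-point projection and a Schur-type
estimate at the endpoints.

\smallskip

\emph{(i) A small ball meets the arc in one piece.} We claim that
$I(p)\coloneqq\{t:\|\gamma(t)-p\|\le\eps\}$ is an interval whenever it is
not empty. Since $\eps<\tau$, the point $p$ then has a unique nearest
point $q\in\E$. For $t\in I(p)$, either $\gamma(t)=q$ or $\|q-p\|<\eps$.
Hence $I(p)$ lies in $J\coloneqq\{t:\|\gamma(t)-q\|<2\eps\}$, which is an
interval because $2\eps\le\rho_1$. On $J$ we have
$\|\gamma-p\|<3\eps<R$, so that $h_p$ is convex by \eqref{eq:convex}.
Its sublevel set $I(p)$ is thus an interval.

\smallskip

\emph{(ii) The encoder can be made monotone.} Let
$z(t)\coloneqq\Psi(\gamma(t))$, and orient the arc so that
$z(0)\le z(\ell)$. The function
\[
\bar z(t)\coloneqq\min\Bigl\{z(\ell),\ \max_{0\le u\le t}z(u)\Bigr\}
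\]
is continuous and nondecreasing, from $z(0)$ to $z(\ell)$. The curve
$g\coloneqq\Phi\circ\bar z$ therefore has length at most $\Gd$. By the
intermediate value theorem, $z$ takes the value $\bar z(t)$ both on
$[0,t]$ and on $[t,\ell]$. The interval $I(g(t))$ thus meets both of
these sets, and so contains $t$. In other words, $e\coloneqq g-\gamma$
satisfies $\|e\|\le\eps$.

\smallskip

\emph{(iii) Integration by parts.} Since $\|\gamma'\|=1$, the
Riemann--Stieltjes integral of $\gamma'$ along $g$ is at most the length
of $g$. Hence
\[
\Gd\ \ge\ \int_0^\ell\langle\gamma',\mathrm dg\rangle
=\ell+\bigl[\langle\gamma',e\rangle\bigr]_0^\ell
-\int_0^\ell\langle\gamma'',e\rangle\dd t
\ \ge\ \ell-2\eps-\Omega\,\eps ,
\]
which is \eqref{eq:arc}.

\smallskip

\emph{Derivation of \eqref{eq:arc-old}.} Let
$k\coloneqq\max\|\gamma''\|$. Then $\Omega\le k\ell$ and
$\eps k\le\eps/R\le1/4$, so that \eqref{eq:arc} gives
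\[
\Gd\ \ge\ (1-\eps k)\,\ell-2\eps\ \ge\ (1-\eps k)(\ell-4\eps).
\]
The reach of a $C^2$ curve is at most its smallest curvature radius,
i.e., $k\le1/\tau$ \cite[Th.~4.18]{federer}, and
$4\eps\le2R\arcsin(2\eps/R)$. This proves \eqref{eq:arc-old} when its
bracket is positive; otherwise there is nothing to prove.

\smallskip

\emph{Attainment.} Let $v:[0,\ell]\to\HE$ be $C^1$ with $\|v\|\le1$, and
now let $g\coloneqq\gamma+\eps v$. Encode $\gamma(t)$ by the length of
$g$ on $[0,t]$, and decode by the arclength parametrization of $g$,
extended by constants to $\R$. This pair has accuracy $\eps$, and its
sensitivity is the length of $g$. For $v=0$, it is exact and $\Gd=\ell$.
For any fixed $v$, as $\eps\to0$,
\[
\Gd=\int_0^\ell\|\gamma'+\eps v'\|\dd t
=\ell+\eps\Bigl(\bigl[\langle\gamma',v\rangle\bigr]_0^\ell
-\int_0^\ell\langle\gamma'',v\rangle\dd t\Bigr)+\mathcal O(\eps^2).
\]
Take for $v$ a smoothing of $\gamma''/(\|\gamma''\|+\delta)$, with
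$\delta>0$ small, modified on two short end intervals so that
$v(0)=\gamma'(0)$ and $v(\ell)=-\gamma'(\ell)$. Both operations can be
done by convex combinations, which preserve $\|v\|\le1$. The coefficient
of $\eps$ is then arbitrarily close to $-(2+\Omega)$. Together with
\eqref{eq:arc}, this gives the stated expansion of the infimum.
\hfill$\square$

\end{document}
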